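\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Stationary mean-field games on networks and Wardrop equilibria: equivalence without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study stationary first-order mean-field games (MFGs) on finite undirected networks, with finitely many populations and continuous Lagrangians that are convex and continuously differentiable in the velocity.
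First, assuming that the switching costs satisfy the triangle inequality and that the exits can be reached, we prove that the game is equivalent to a Wardrop problem with set-valued costs.
This strengthens a theorem of Al Saleh, Bakaryan, Gomes, and Ribeiro, who treat one population with single-valued costs and recover the game only from equilibria that pass through every vertex.
Next, for non-negative switching costs, we prove existence under three conditions on the Lagrangians. None of them is a monotonicity condition, and none can be dropped.
Then, we give criteria for the uniqueness of the edge currents, together with converses. For one crowd-averse population, our criterion is strictly weaker than Lions' monotonicity condition.
Finally, we realize every continuous, positive, non-decreasing travel time by a monotone MFG.
\end{abstract}

\section{Introduction}

Congested flows on a network can be described at two scales.
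In the model of Wardrop \cite{War,BMW,Smith}, each directed edge has a cost that depends on the flow, and only the cheapest routes are used.
In a mean-field game (MFG) \cite{LL,HMC}, agents also choose their speed at every point and respond to the local density.
The second description does not fix the direction of travel in advance, which makes it suitable for pedestrians.

Stationary second-order MFGs on networks were studied in \cite{CM,ADLT}, and time-dependent first-order ones in \cite{AMMT}.
Stationary first-order games with entrances and exits were treated on Euclidean domains, under monotonicity assumptions, in \cite{AAG,AG}.
On the circle, the current method of \cite{GNP} gives explicit solutions and shows that non-monotone couplings lead to discontinuous densities.
This method was brought to networks in \cite{GMA}.

The closest work to ours is that of Al Saleh, Bakaryan, Gomes, and Ribeiro \cite{ABGR}; our comparisons and statement numbers refer to its arXiv version.
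They consider one population and costs that are functions of the current.
They show that a solution of the MFG gives a Wardrop equilibrium on an auxiliary directed network \cite[Theorem 5.3]{ABGR}.
Conversely, they recover the MFG solution from an equilibrium, provided that every vertex of the directed network lies on an edge with positive current \cite[Theorem 6.7]{ABGR}.
The proof also uses that loops have positive cost and that the switching costs satisfy a strict triangle inequality.
Uniqueness of the currents is obtained for reversible, even, increasing costs \cite[Proposition 5.7]{ABGR}.

These hypotheses exclude common situations.
The condition on the vertices concerns the unknown equilibrium, and it fails when there is an unused dead end.
The strict triangle inequality fails at a junction where switching is free.
Moreover, for a non-monotone MFG, the current need not determine the density, so there may be no cost function at all.
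No existence theorem is given in \cite{ABGR}, and the study of non-monotone games is proposed there as a future direction.
This leads to the following problem.

\begin{problem}\label{prob}
Find a Wardrop problem whose equilibria correspond to the solutions of the MFG, with no condition on the equilibrium and no monotonicity. Use it to study the existence of solutions and the uniqueness of their currents.
\end{problem}

We address Problem \ref{prob} for finitely many populations. They have their own entrances and exits, and they may cross an edge in opposite directions.
Section \ref{sec:W} introduces Wardrop equilibria with set-valued costs.
Section \ref{sec:edge} computes the costs of a single edge, and Section \ref{sec:net} sets up the game on a network.
Throughout, the Lagrangians are continuous, and they are convex and continuously differentiable in the velocity (Assumption \ref{A1}). The switching costs satisfy the non-strict triangle inequality, and the exits can be reached (Assumption \ref{A2}).
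Densities are bounded and measurable, and the equations hold almost everywhere.

Our first main result, Theorem \ref{thm:equiv} in Section \ref{sec:equiv}, is the equivalence of the two models under these assumptions alone.
Every Wardrop equilibrium yields a solution of the MFG. The function that we recover is the value function of the agents' control problem on the whole network, including its unused parts.
The triangle inequality cannot be removed (Example \ref{ex:star}).

The second main result, Theorem \ref{thm:exist} in Section \ref{sec:exist}, gives existence when the switching costs are non-negative and three conditions hold: a vanishing density cannot carry a fixed current, each edge has enough capacity, and large currents have non-negative cost.
It covers, for instance,
\[
H^a(x,p,m)=\frac{|p+b^a(x,m)|^2}{2(m^1+\dots+m^N)^{\alpha}}-g^a(x,m),\qquad 0\le\alpha<2,
\]
for all bounded continuous $b^a$ and all continuous $g^a$ that tend to $+\infty$ with the total density, uniformly in $x$.
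None of the three conditions can be dropped (Example \ref{ex:sharp}).

In Section \ref{sec:uniq}, we study the relation between the current in an edge and the drop of the value function along it.
If this relation is strictly monotone on all edges, the currents are unique. Any edge on which it is not monotone produces non-uniqueness in a two-edge network (Theorem \ref{thm:uniq}).
For one crowd-averse population, the currents are unique as soon as a higher density never carries a smaller current (Theorem \ref{thm:ff}). This requires no reversibility and is strictly weaker than Lions' condition.
Lastly, it was suggested in \cite{ABGR} that simple travel times may call for non-monotone MFGs. Section \ref{sec:cal} shows that monotone ones suffice for all continuous, positive, non-decreasing travel times.

Several of our tools are classical.
Node potentials and monotone current--potential relations go back to \cite{Minty,Rock}.
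Hamilton--Jacobi equations on networks were reduced to discrete problems in \cite{SS}.
Multivalued latencies were used for parallel roads in \cite{KRAB}.
The passage to the limit in Section \ref{sec:exist} relies on the multidimensional Fatou lemma of mathematical economics \cite{Aum,Sch,Art}.

We write $\R_+=[0,\infty)$ and $[z]_\pm=\max\{\pm z,0\}$.

\section{Wardrop equilibria with set-valued costs}\label{sec:W}

We begin with the macroscopic model. For one population, the data are as follows.

\begin{enumerate}
\item A finite \textbf{directed} network $G$. To distinguish it from the undirected network of the game, we speak of its \emph{nodes} and \emph{arcs}.
\item A set of \emph{exit} nodes. No arc leaves an exit, and from every node some directed walk leads to an exit.
\item An \emph{entry current} $\iota_h\ge0$ at each node $h$ that is not an exit.
\end{enumerate}

A \emph{flow} assigns a number $f_\omega\ge0$ to each arc $\omega$. It is \emph{admissible} if its net outflow is $\iota_h$ at every non-exit node $h$. The set of admissible flows is denoted by $\mathcal A$.

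Now, consider populations $a=1,\dots,N$, with networks $G^a$ and admissible sets $\mathcal A^a$.
For each $f=(f^1,\dots,f^N)\in\prod_a\mathcal A^a$, we are given a possibly empty set $\mathcal C(f)$ of costs $c=(c^1,\dots,c^N)$, where $c^a$ assigns a real number to each arc of $G^a$.

\begin{definition}\label{def:W}
A pair $(f,c)$ with $f\in\prod_a\mathcal A^a$ and $c\in\mathcal C(f)$ is a \emph{Wardrop equilibrium} if
\[
\langle c^a,f^a-\tilde f\rangle\le0\qquad\text{for all $a$ and all }\tilde f\in\mathcal A^a.
\]
\end{definition}

For $N=1$ and single-valued $\mathcal C$, this is the definition of \cite{Smith} that is used in \cite{ABGR}.

We need the \emph{flow decomposition theorem} \cite[Theorem 3.5]{AMO}: every flow on a finite directed network is a sum, with positive weights, of simple cycles and of simple paths that go from a node with positive net outflow to a node with negative net outflow.
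In particular, the total weight of the paths that start (respectively, end) at a node is the positive (respectively, negative) part of its net outflow.

Fix one population and a cost vector $c$.
For a real function $\varphi$ on the nodes, let $\delta_\omega\varphi$ be its value at the tail of $\omega$ minus its value at the head.
We call $\varphi$ a \emph{potential} if it vanishes at the exits and $\delta_\omega\varphi\le c_\omega$ for all $\omega$.
A potential \emph{supports} $f$ if equality holds whenever $f_\omega>0$.
Let $W(h)$ be the infimum of the costs of the walks from $h$ to an exit.
The next lemma is the usual duality for shortest paths.

\begin{lemma}\label{lem:dual}
A flow $f\in\mathcal A$ minimizes $\langle c,\cdot\rangle$ on $\mathcal A$ if and only if some potential supports it.
In that case, $W$ is a potential that supports $f$. Moreover, every potential $\varphi$ that supports $f$ satisfies $\varphi\le W$, with equality where $\iota_h>0$.
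\end{lemma}

\begin{proof}
For every potential $\varphi$ and every $\tilde f\in\mathcal A$, we have
\begin{equation}\label{eq:dual}
\langle c,\tilde f\rangle=\sum_h\iota_h\varphi(h)+\sum_\omega\tilde f_\omega\,(c_\omega-\delta_\omega\varphi).
\end{equation}
The last sum is non-negative, and it vanishes exactly when $\varphi$ supports $\tilde f$. Hence, a supported flow is a minimizer.

Conversely, let $f$ be a minimizer. Adding a cycle to $f$ preserves admissibility, so no cycle has negative cost.
Therefore, $W(h)$ is finite and attained by a simple path, and $W$ is a potential.
Sending each $\iota_h$ along such a path gives an admissible flow of cost $\sum_h\iota_hW(h)$.
Thus, $\langle c,f\rangle\le\sum_h\iota_hW(h)$, and \eqref{eq:dual} shows that $W$ supports $f$.

Summing $\delta_\omega\varphi\le c_\omega$ along a walk gives $\varphi\le W$. If $\varphi$ supports $f$, then $\sum_h\iota_h(W(h)-\varphi(h))=0$ by \eqref{eq:dual}, which proves the last claim.
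\end{proof}

\section{The mean-field game in a single edge}\label{sec:edge}

In this section, we describe all solutions of the game in one edge, which we identify with $[0,1]$.

\subsection{The system in an edge}

Let $m=(m^1,\dots,m^N)\in\R_+^N$ be the vector of densities. An agent of population $a$ who moves with velocity $v$ pays $L^a(x,v,m)$ per unit of time.

\begin{assumption}\label{A1}
Each $L^a:[0,1]\times\R\times\R_+^N\to\R$ is convex and differentiable in $v$, and $L^a$ and $D_vL^a$ are continuous.
\end{assumption}

We define the Hamiltonian, the energy, and the costs per unit of length in the two directions by
\begin{gather*}
H^a(x,p,m)=\sup_{w\in\R}\,[-pw-L^a(x,w,m)],\qquad E^a=vD_vL^a-L^a,\\
\kappa^a_\pm(x,m)=\inf_{w>0}\frac{L^a(x,\pm w,m)}{w}.
\end{gather*}
The value $H^a=+\infty$ is allowed. Thus, we include congestion Hamiltonians, which are singular at $m=0$.

\begin{definition}
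An \emph{edge solution} is a triple $(u,m,j)$, where $u:[0,1]\to\R^N$ is Lipschitz, $m\in L^\infty([0,1];\R_+^N)$, and $j\in\R^N$, such that, for all $a$ and almost every $x$,
\begin{equation}\label{eq:MFG}
\begin{cases}
H^a(x,u^a_x,m)=0,\quad j^a\in-m^a\,\partial_pH^a(x,u_x^a,m)&\text{if }m^a(x)>0,\\
H^a(x,u^a_x,m)\le0,\quad j^a=0&\text{if }m^a(x)=0.
\end{cases}
\end{equation}
\end{definition}

Here, $\partial_p$ is the subdifferential, and the transport equation is expressed by the constancy of the \emph{current} $j$.
The inequality in the vacuum is customary for first-order MFGs \cite{CG}. For the value functions that we construct, it is an equality wherever $H^a(x,\cdot,m)$ is finite-valued.

\begin{lemma}\label{lem:point}
Fix $a$, $x$, and $m$, and omit them from the notation.
\begin{enumerate}[(a)]
\item We have $H(-q)\le0$ if and only if $qw\le L(w)$ for all $w$. Such numbers $q$ exist if and only if $L(0)\ge0$. In that case, they form the interval $[-\kappa_-,\kappa_+]\subset[-L(-1),L(1)]$.
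\item We have $H(-q)=0$ and $v\in-\partial_pH(-q)$ if and only if $q=D_vL(v)$ and $E(v)=0$. In that case, $qv=L(v)$. Moreover, $q=\kappa_+$ if $v\ge0$, and $q=-\kappa_-$ if $v\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first statement is the definition of $H$. Taking $w=0$, $w>0$, and $w<0$, we see that it amounts to $L(0)\ge0$ and $-\kappa_-\le q\le\kappa_+$. If $L(0)\ge0$, then $q=D_vL(0)$ satisfies it by convexity. Clearly, $\kappa_\pm\le L(\pm1)$.

(b) The map $q\mapsto H(-q)$ is the convex conjugate of $L$. Hence, $v\in-\partial_pH(-q)$ if and only if $q=D_vL(v)$, and then $H(-q)=qv-L(v)=E(v)$.
Suppose that $E(v)=0$. If $v>0$, then $q=L(v)/v\ge\kappa_+$, and (a) gives $q=\kappa_+$. The case $v<0$ is symmetric.
If $v=0$, then $L(0)=0$, so the interval in (a) is the subdifferential of $L$ at $0$, which is a single point.
\end{proof}

\subsection{Travel costs in an edge}

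As in the current method \cite{GNP}, we eliminate $u$ from \eqref{eq:MFG}. We keep all solutions of the resulting algebraic equations.

\begin{definition}
For $j\in\R^N$, let $\mathcal M(j)$ be the set of $m\in L^\infty([0,1];\R_+^N)$ such that, for all $a$ and almost every $x$,
\[
\begin{cases}
E^a(x,j^a/m^a,m)=0&\text{if }m^a(x)>0,\\
L^a(x,0,m)\ge0,\quad j^a=0&\text{if }m^a(x)=0.
\end{cases}
\]
The \emph{travel costs} of $m\in\mathcal M(j)$ are $c^a_\pm[m]=\int_0^1\kappa^a_\pm(x,m(x))\,dx$.
\end{definition}

By Lemma \ref{lem:point}, every $m\in\mathcal M(j)$ satisfies $L^a(x,0,m(x))\ge0$ almost everywhere. Consequently, the functions $\kappa_\pm^a(x,m(x))$ are bounded and $c_+^a[m]+c_-^a[m]\ge0$. Below, we abbreviate these functions to $\kappa^a_\pm$.

\begin{proposition}\label{prop:edge}
Let $m\in L^\infty([0,1];\R_+^N)$ and $j,u_0,u_1\in\R^N$, and set $d=u_0-u_1$.
There is an edge solution $(u,m,j)$ with $u(0)=u_0$ and $u(1)=u_1$ if and only if $m\in\mathcal M(j)$ and, for all $a$,
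\begin{equation}\label{eq:drop}
-c^a_-[m]\le d^a\le c^a_+[m],\qquad \pm d^a=c^a_\pm[m]\ \text{ if }\pm j^a>0.
\end{equation}
In that case, one such solution is given by
\begin{equation}\label{eq:U}
U^a(x)=\min\Big\{u_0^a+\int_0^x\kappa^a_-,\ u_1^a+\int_x^1\kappa^a_+\Big\}.
\end{equation}
It satisfies $H^a(x,U^a_x,m)=0$ at almost every $x$ where $H^a(x,\cdot,m(x))$ is finite-valued. Moreover, $u^a\le U^a$ for every edge solution with density $m$ such that $u^a(0)\le u^a_0$ and $u^a(1)\le u^a_1$.
\end{proposition}

\begin{proof}
Let $(u,m,j)$ be an edge solution. By Lemma \ref{lem:point}, we have $m\in\mathcal M(j)$ and $-\kappa_-^a\le-u^a_x\le\kappa_+^a$ almost everywhere. The right inequality is an equality if $j^a>0$, and the left one if $j^a<0$. Integration gives \eqref{eq:drop} and the last statement.

Conversely, let $m\in\mathcal M(j)$ and assume \eqref{eq:drop}. The first entry of the minimum in \eqref{eq:U} minus the second one is non-decreasing in $x$. It equals $d^a-c_+^a[m]\le0$ at $x=0$ and $d^a+c^a_-[m]\ge0$ at $x=1$.
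Hence, $U^a$ has the required boundary values, and there is $x_0$ such that $-U^a_x=-\kappa^a_-$ on $(0,x_0)$ and $-U_x^a=\kappa_+^a$ on $(x_0,1)$.
We can take $x_0=0$ if $j^a>0$ and $x_0=1$ if $j^a<0$.
By Lemma \ref{lem:point}, $(U,m,j)$ satisfies \eqref{eq:MFG}.
Finally, a finite-valued convex function is continuous, so it vanishes at the endpoints of its zero sublevel set.
\end{proof}

Next, we check that $c_\pm^a[m]$ are the optimal crossing costs, denoted by $c_{01}$ and $c_{10}$ in \cite{ABGR}.
Because an agent may wait at a point, we represent $m\in\mathcal M(j)$ by a bounded Borel function such that $L^a(x,0,m(x))\ge0$ for \emph{all} $x$ and $a$.
Such a representative exists. Indeed, the set of $(x,\mu)\in[0,1]\times[0,\|m\|_\infty]^N$ with $\min_aL^a(x,0,\mu)\ge0$ is compact. Its projection on $[0,1]$ is closed and has full measure, so it is all of $[0,1]$. On the exceptional null set, we take the lexicographically smallest such $\mu$, which is a Borel function of $x$.

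\begin{lemma}\label{lem:action}
Let $m\in\mathcal M(j)$ and $0\le x\le x'\le1$. The infimum of $\int_0^TL^a(y,\dot y,m(y))\,ds$ over all $T\ge0$ and all Lipschitz curves $y:[0,T]\to[0,1]$ from $x$ to $x'$ is $\int_x^{x'}\kappa^a_+$. For curves from $x'$ to $x$, it is $\int_x^{x'}\kappa_-^a$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:point}(a), $L^a(y,\dot y,m(y))\ge\kappa^a_+(y,m(y))\,\dot y$. The change of variables formula gives the lower bound.
For the upper bound, enumerate the positive rationals. Let $w_\nu(z)$ be the smallest minimizer of $L^a(z,w,m(z))/w$ among the first $\nu$ of them.
The inverse of $z\mapsto\int_x^z1/w_\nu$ is a Lipschitz curve from $x$ to $x'$, and its cost is $\int_x^{x'}L^a(z,w_\nu,m)/w_\nu\,dz$.
The integrand decreases boundedly to $\kappa^a_+$ as $\nu\to\infty$. The other direction is symmetric.
\end{proof}

\section{The mean-field game on a network}\label{sec:net}

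We now couple the edges through the vertex conditions of \cite[Section 4]{ABGR}, written for $N$ populations.

\subsection{The network and the data}

\begin{enumerate}
\item We are given a finite \textbf{undirected} network with edges $e_1,\dots,e_n$; parallel edges are allowed. Each $e_k$ is identified with $[0,1]$ and has Lagrangians $L_k^a$ that satisfy Assumption \ref{A1}. The subscript $k$ marks the corresponding objects from Section \ref{sec:edge}.
\item Population $a$ has finitely many \emph{entrances} and \emph{exits}, each located at a vertex. Each entrance $h$ has an entry current $\iota_h^a>0$. The \emph{ports} of the population are its entrances, its exits, and the edge ends $(k,0)$ and $(k,1)$.
\item Passing from a port $h$ to a port $l$ at the same vertex has a \emph{switching cost} $\psi^a_{hl}\in\R\cup\{+\infty\}$, with $\psi^a_{hh}=0$. For $h\ne l$, this cost is infinite if $h$ is an exit or $l$ is an entrance. If $l$ is an exit, it includes the exit cost. A \emph{transition} is a pair $(h,l)$ with $h\ne l$ and $\psi^a_{hl}<\infty$.
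\end{enumerate}

Switching is \emph{free} if all the costs that are not required to be infinite are zero.

\begin{assumption}\label{A2}
For each population, an exit can be reached from every port by transitions and edge crossings. Moreover, for all ports $h,i,l$ at the same vertex,
\begin{equation}\label{eq:tri}
\psi^a_{hl}\le\psi^a_{hi}+\psi^a_{il}.
\end{equation}
\end{assumption}

\subsection{The variables and the equations}

The unknowns are a triple $(u_k,m_k,j_k)$ for each edge, a value $u^a(h)$ for each entrance, and a \emph{transition current} $t^a_{hl}\ge0$ for each transition.
At an edge end, $u^a(h)$ is the boundary value of $u_k^a$. At an exit, $u^a(h)=0$.
The signed current that a non-exit port delivers to its vertex is
\begin{equation}\label{eq:r}
r^a_{(k,1)}=j^a_k,\qquad r^a_{(k,0)}=-j^a_k,\qquad r^a_h=\iota^a_h\ \text{ at an entrance}.
\end{equation}

\begin{definition}
We say that $(u,m,j,t)$ \emph{solves the MFG} if each $(u_k,m_k,j_k)$ is an edge solution and the following conditions hold for every population.

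\emph{Optimality at the vertices.} For every transition $(h,l)$,
\begin{equation}\label{eq:vertex}
u^a(h)\le\psi^a_{hl}+u^a(l),\qquad\text{with equality if }t^a_{hl}>0.
\end{equation}

\emph{Balance.} For every non-exit port $h$,
\begin{equation}\label{eq:balance}
\sum_lt^a_{hl}=[r^a_h]_+,\qquad\sum_lt^a_{lh}=[r^a_h]_-.
\end{equation}
\end{definition}

\begin{remark}
Our entrances and exits play the role of the auxiliary one-way edges in \cite{ABGR}. Kirchhoff's law and the complementarity condition $t^a_{hl}t^a_{lh}=0$ follow from \eqref{eq:balance}. The conditions imposed there between the two ends of an edge are \eqref{eq:drop}.
\end{remark}

Given densities $m_k\in\mathcal M_k(j_k)$, the \emph{value function} of population $a$ is defined at every port and at every point of an edge. It is the infimum of the total cost of the finite sequences of Lipschitz motions in edges and of transitions that lead from there to an exit.

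\section{Equivalence of the MFG and Wardrop models}\label{sec:equiv}

Following \cite[Section 5]{ABGR}, we associate a directed network $G^a$ with population $a$.

\begin{enumerate}
\item The nodes are the ports. The entry current is zero at the edge ends.
\item Each transition is an arc. Each edge $e_k$ gives an arc $k+$ from $(k,0)$ to $(k,1)$ and an opposite arc $k-$.
\item The \emph{net currents} of $f$ are $j^a_k(f)=f^a_{k+}-f^a_{k-}$.
\item Densities $m=(m_1,\dots,m_n)$ are \emph{compatible} with $f$ if $m_k\in\mathcal M_k(j_k(f))$ for all $k$. The cost $c^a[m]$ is then $c^a_{k,\pm}[m_k]$ on the arc $k\pm$ and $\psi^a_{hl}$ on the transition $(h,l)$. We set
\[
\mathcal C(f)=\{c[m]:\ m\text{ is compatible with }f\}.
\]
\end{enumerate}

With $r^a$ computed from the net currents by \eqref{eq:r}, a flow $f^a$ is admissible if and only if
\begin{equation}\label{eq:kirch}
\sum_lf^a_{hl}-\sum_lf^a_{lh}=r^a_h\qquad\text{at every non-exit port }h,
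\end{equation}
where the sums run over transitions.

\begin{remark}
If $N=1$ and each $\mathcal M_k(j)$ is a singleton, then $\mathcal C$ is the cost function of \cite{ABGR}. There, the arcs that point into an entrance leaf or out of an exit leaf are deleted. Keeping them is harmless: a flow on such an arc can be cancelled against the opposite arc without raising the cost.
\end{remark}

The following theorem solves the first part of Problem \ref{prob}.

\begin{theorem}[Equivalence]\label{thm:equiv}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(a)]
\item Let $(u,m,j,t)$ solve the MFG, and set
\begin{equation}\label{eq:f}
f^a_{k\pm}=[j_k^a]_\pm,\qquad f^a_{hl}=t^a_{hl}.
\end{equation}
Then, $m$ is compatible with $f$, and $(f,c[m])$ is a Wardrop equilibrium.
\item Let $(f,c)$ be a Wardrop equilibrium, and let $m$ be any compatible densities with $c=c[m]$. Then, the value function $U$ determined by $m$ is finite, and there are transition currents $t$ such that $(U,m,j(f),t)$ solves the MFG.
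\item In (b), every solution with densities $m$ satisfies $u\le U$, with equality at the entrances. Moreover, $U^a$ solves the Hamilton--Jacobi equation with equality at almost every point where $H_k^a(x,\cdot,m_k(x))$ is finite-valued.
\end{enumerate}
\end{theorem}

\begin{proof}
Once $m$ is fixed, the populations can be treated separately, so we omit $a$.

(a) The balance equations \eqref{eq:balance} imply \eqref{eq:kirch}, so $f$ is admissible. By Proposition \ref{prop:edge}, $m$ is compatible with $f$. By \eqref{eq:drop} and \eqref{eq:vertex}, the port values of $u$ form a potential for $c[m]$ that supports $f$. We conclude by Lemma \ref{lem:dual}.

(b) By Lemma \ref{lem:dual}, the function $W$ associated with $c[m]$ is a potential that supports $f$.
By Lemma \ref{lem:action}, the value function $U$ equals $W$ at the ports. In $e_k$, it is given by \eqref{eq:U} with $u_0=W(k,0)$ and $u_1=W(k,1)$.
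If $\pm j_k(f)>0$, then $f_{k\pm}>0$. Hence, these boundary values satisfy \eqref{eq:drop}, and $(U_k,m_k,j_k(f))$ is an edge solution by Proposition \ref{prop:edge}.
The inequality in \eqref{eq:vertex} holds because $W$ is a potential.

It remains to construct $t$. The flow $f$ itself may violate \eqref{eq:balance}, since it may use several consecutive transitions.
Apply the flow decomposition theorem to the restriction of $f$ to the transitions. Discard the cycles, and let $t_{hl}$ be the total weight of the paths from $h$ to $l$.
By \eqref{eq:kirch}, the net outflow of this restriction at a non-exit port $h$ is $r_h$. Thus, $t$ satisfies \eqref{eq:balance}.

Suppose that $t_{hl}>0$, and let $h=h_0,h_1,\dots,h_s=l$ be one of the corresponding paths. Its arcs carry positive flow and $W$ supports $f$. Therefore, by \eqref{eq:tri},
\[
\psi_{hl}\le\sum_{i=1}^s\psi_{h_{i-1}h_i}=W(h)-W(l).
\]
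In particular, $(h,l)$ is a transition. Since $W$ is a potential, equality holds, which proves \eqref{eq:vertex}.

(c) By the proof of (a), the port values of any solution with densities $m$ form a potential for $c[m]$ that supports an admissible flow. Lemma \ref{lem:dual} gives $u\le W$ at the ports, with equality at the entrances. The remaining statements follow from Proposition \ref{prop:edge}.
\end{proof}

\begin{remark}
Suppose, as in \cite{ABGR}, that $c^a_{k,+}+c^a_{k,-}>0$ and that \eqref{eq:tri} is strict whenever $(h,i)$ and $(i,l)$ are transitions. Since $W$ supports $f$, neither two opposite arcs nor two consecutive transitions can both carry flow. Hence, $f$ and the solution in (b) are related by \eqref{eq:f}. This is the conclusion of \cite[Theorem 6.7]{ABGR}, without its hypothesis on the vertices.
\end{remark}

\begin{example}\label{ex:star}
Let $N=1$ and $L=(1+v^2)/2$, so that all travel costs equal $1$. Consider a star with three edges. The leaf of $e_1$ has an entrance, the leaf of $e_2$ has an exit, and $e_3$ is a dead end.
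With free switching, Theorem \ref{thm:equiv} applies, although $e_3$ is unused and \eqref{eq:tri} is not strict.

Now, label the ports at the center by $1,2,3$, and take positive switching costs with $\psi_{12}>\psi_{13}+\psi_{32}$. A Wardrop equilibrium still exists, since we can send the flow along a shortest path. However, \eqref{eq:vertex} gives $u(1)<\psi_{12}+u(2)$ and so $t_{12}=0$, whereas \eqref{eq:balance} forces $t_{12}=\iota>0$. Thus, the equivalence fails without \eqref{eq:tri}.
\end{example}

\section{Existence of solutions}\label{sec:exist}

Here, we construct a Wardrop equilibrium and, through Theorem \ref{thm:equiv}, a solution of the MFG. Let $I=\max_a\sum_h\iota_h^a$, and recall that $n$ is the number of edges.

\begin{assumption}\label{A3}
There are constants $J_0\ge0$, $J>I+nJ_0$, and $R_1,\dots,R_n>0$ with the following properties, in which $a$ and $k$ are arbitrary and $(x,m)$ ranges over $[0,1]\times[0,R_k]^N$.
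\begin{enumerate}[(i)]
\item For each $\delta>0$, there is $\varepsilon>0$ such that $E_k^a(x,z/m^a,m)>0$ whenever $|z|\ge\delta$ and $0<m^a\le\varepsilon$.
\item $E_k^a(x,z/m^a,m)\le0$ whenever $|z|\le J$ and $m^a=R_k$.
\item $L_k^a(x,v,m)\ge0$ whenever $E_k^a(x,v,m)=0$ and $m^a|v|>J_0$.
\end{enumerate}
\end{assumption}

Condition (i) says that a small density cannot carry a given current, and (ii) is a lower bound on the capacity. Condition (iii) says that large currents have non-negative cost. It holds with $J_0=0$ if the Lagrangians are non-negative or even in $v$.

We use two known results.

\emph{Variational inequalities} \cite{HS}. If $K\subset\R^D$ is non-empty, compact, and convex, and $F:K\to\R^D$ is continuous, then there is $z\in K$ with $\langle F(z),z'-z\rangle\ge0$ for all $z'\in K$.

\emph{Fatou's lemma in several dimensions} \cite{Art}. Let $\phi_\nu:[0,1]\to\R^D$ be a uniformly integrable sequence such that $\int\phi_\nu$ converges. Then, there is an integrable $\phi$ such that $\int\phi=\lim\int\phi_\nu$ and, for almost every $x$, $\phi(x)$ is a limit point of $(\phi_\nu(x))$.

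For numbers $d=(d_k^a)$, let $\hat c^a[d]$ be the cost on $G^a$ that equals $\pm d_k^a$ on the arc $k\pm$ and $\psi^a_{hl}$ on the transition $(h,l)$.

\begin{theorem}[Existence]\label{thm:exist}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that the switching costs are non-negative. Then, there is a Wardrop equilibrium, and the MFG has a solution with $m_k^a\le R_k$ and $|j_k^a|\le J$. Moreover, $m_k$ can be taken constant in every edge whose Lagrangians do not depend on $x$.
\end{theorem}

\begin{proof}
Let $\mathcal A_J^a$ be the set of flows in $\mathcal A^a$ that are at most $J$ on every arc. It is compact and convex. It is non-empty because we can send each entry current to an exit along a simple path.

\emph{Step 1: A finite-dimensional problem.}
Fix an integer $\nu$ with $1/\nu<\min_kR_k$. Divide $e_k$ into $\nu$ equal cells, or use a single cell if its Lagrangians do not depend on $x$. Let $\xi_k(x)$ be the left endpoint of the cell that contains $x$.
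Let $K$ be the set of pairs $(f,m)$ such that $f^a\in\mathcal A_J^a$ and each $m_k$ is constant in each cell, with values in $[1/\nu,R_k]^N$. For $(f,m)\in K$, define the step functions
\[
q_k^a=D_vL_k^a\Big(\xi_k,\frac{j_k^a(f)}{m_k^a},m_k\Big),\qquad
\eta_k^a=E_k^a\Big(\xi_k,\frac{j_k^a(f)}{m_k^a},m_k\Big),
\]
and set $d_k^a=\int_0^1q_k^a$.

We solve the variational inequality on $K$ for the continuous map whose $f^a$-component is $\hat c^a[d]$ and whose component for each cell value of $m_k^a$ is the corresponding value of $-\eta_k^a$.
Because $K$ is a product, the solution satisfies
\begin{equation}\label{eq:min}
f^a\ \text{minimizes}\ \langle\hat c^a[d],\cdot\rangle\ \text{on}\ \mathcal A_J^a
\end{equation}
and, in each cell, $\eta_k^a\,(\mu-m_k^a)\le0$ for all $\mu\in[1/\nu,R_k]$.
Hence, $\eta_k^a\ge0$ where $m_k^a>1/\nu$, and $\eta_k^a\le0$ where $m_k^a<R_k$. Where $m_k^a=R_k$, we also have $\eta_k^a\le0$ by (ii), since $|j_k^a(f)|\le J$. Thus,
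\begin{equation}\label{eq:eta}
\eta_k^a\le0,\qquad\text{with equality where }m_k^a>1/\nu.
\end{equation}
Because $\eta_k^a=H_k^a(\xi_k,-q_k^a,m_k)$, it follows that
\begin{equation}\label{eq:sub}
q_k^aw\le L_k^a(\xi_k,w,m_k)\qquad\text{for all }w\in\R.
\end{equation}
Taking $w=\pm1$, we see that $q_k^a$ is bounded uniformly in $\nu$.

\emph{Step 2: Passage to the limit.}
We mark the objects of Step 1 with the index $\nu$. Along a subsequence, $f_\nu\to f$ and the integrals of $(m_\nu,q_\nu)$ converge. In particular, $d_\nu\to d$, and \eqref{eq:min} holds in the limit. Set $j=j(f)$.

The densities may oscillate, so we do not take their weak limit. Instead, Fatou's lemma in several dimensions gives bounded measurable functions $(m,q)$ such that $\int_0^1q_k^a=d_k^a$ and, for almost every $x$, some subsequence of $(m_\nu(x),q_\nu(x))$ converges to $(m(x),q(x))$. In an edge with a single cell, $m_{\nu,k}$ is a convergent sequence of constants, so $m_k$ is constant.

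Fix such a point $x$ and such a subsequence. Either $\xi_{\nu,k}(x)\to x$ or the Lagrangians of $e_k$ do not depend on $x$. Hence, \eqref{eq:sub} gives $H_k^a(x,-q_k^a,m_k)\le0$. There are two cases.
\begin{itemize}
\item If $m_k^a(x)>0$, equality holds in \eqref{eq:eta} at $x$ for large $\nu$. By continuity, $E_k^a(x,j_k^a/m_k^a,m_k)=0$ and $q_k^a=D_vL_k^a(x,j_k^a/m_k^a,m_k)$.
\item If $m_k^a(x)=0$, then $j_k^a=0$. Otherwise, (i) with $\delta=|j_k^a|/2$ would give $\eta^a_{\nu,k}(x)>0$ for large $\nu$, which contradicts \eqref{eq:eta}.
\end{itemize}
By Lemma \ref{lem:point}, $(-\int_0^xq_k,\,m_k,\,j_k)$ is an edge solution. By Proposition \ref{prop:edge}, $m$ is compatible with $f$, and each $d_k$ satisfies \eqref{eq:drop}.

\emph{Step 3: Removal of the bound on the flows.}
We replace $f^a_{k\pm}$ by $[j_k^a]_\pm$. This changes neither the net currents nor the $\hat c^a[d]$-cost, and the flow stays in $\mathcal A^a_J$. Thus, \eqref{eq:min} still holds.

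Fix $a$, and write $\hat c=\hat c^a[d]$. Call an arc $k\pm$ \emph{light} if $0<f^a_{k\pm}\le J_0$. There are at most $n$ light arcs.
Every other arc with positive flow has $\hat c_\omega\ge0$. For transitions, this is a hypothesis. If $f^a_{k\pm}>J_0$, set $v=j_k^a/m_k^a$. Then, $q_k^av=L_k^a(x,v,m_k)\ge0$ almost everywhere by (iii), so $\pm d_k^a\ge0$.

Decompose $f^a$ into paths and cycles, and remove the cycles that contain no light arc. The resulting flow $f^*$ is admissible, and $\langle\hat c,f^*\rangle\le\langle\hat c,f^a\rangle$.
The paths have total weight at most $I$, and the remaining cycles have total weight at most $nJ_0$. Therefore, $f^*_\omega\le I+nJ_0<J$ on every arc. By \eqref{eq:min}, $f^*$ is a minimizer on $\mathcal A^a_J$ as well.
For any $\tilde f\in\mathcal A^a$, the flow $f^*+s(\tilde f-f^*)$ belongs to $\mathcal A_J^a$ for small $s>0$. Consequently,
\[
\langle\hat c,\tilde f\rangle\ge\langle\hat c,f^*\rangle=\langle\hat c,f^a\rangle.
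\]

\emph{Step 4: Conclusion.}
By \eqref{eq:drop}, we have $\hat c\le c^a[m]$, with equality on the arcs where $f^a$ is positive. Hence, for every $\tilde f\in\mathcal A^a$,
\[
\langle c^a[m],f^a\rangle=\langle\hat c,f^a\rangle\le\langle\hat c,\tilde f\rangle\le\langle c^a[m],\tilde f\rangle.
\]
Thus, $(f,c[m])$ is a Wardrop equilibrium, and Theorem \ref{thm:equiv}(b) gives the solution.
\end{proof}

Next, we apply the theorem to congestion Hamiltonians. We write $|m|=m^1+\dots+m^N$.

\begin{corollary}\label{cor:cong}
Let $0\le\alpha<2$ and
\[
L_k^a(x,v,m)=\tfrac12|m|^\alpha v^2+b_k^a(x,m)\,v+g_k^a(x,m).
\]
Suppose that $b_k^a$ is bounded and continuous, that $g_k^a$ is continuous, and that $g_k^a\to+\infty$ as $|m|\to\infty$, uniformly in $x$. If Assumption \ref{A2} holds and the switching costs are non-negative, then the MFG has a solution for all entry currents.
\end{corollary}

\begin{proof}
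We omit the indices of $L$, $E$, $b$, and $g$. We have $E=\frac12|m|^\alpha v^2-g$. Choose $\rho\ge1$ such that $2g\ge\|b\|_\infty^2$ for $|m|\ge\rho$ and all indices.

Suppose that $E=0$. Then, $L=|m|^\alpha v^2+bv$. If $|m|\ge\rho$, then $|m|^\alpha|v|=|m|^{\alpha/2}\sqrt{2g}\ge\|b\|_\infty$, so $L\ge0$. If $|m|\le\rho$, then $m^a|v|\le|m|^{1-\alpha/2}\sqrt{2g}$ is bounded by a constant $J_0$. This gives (iii), whatever the numbers $R_k$ are.

Fix $J>I+nJ_0$. For $m\in[0,R]^N$ with $m^a=R$ and for $|z|\le J$, we have $E(x,z/R,m)\le\frac12N^\alpha R^{\alpha-2}J^2-g$. This is negative for large $R$, which gives (ii).
Finally, (i) follows from $E(x,z/m^a,m)\ge\frac12(m^a)^{\alpha-2}z^2-g$.
\end{proof}

\begin{example}\label{ex:sharp}
Let $N=1$, with free switching. In each of the following cases, only the indicated condition of Assumption \ref{A3} fails, and there is no solution.
\begin{enumerate}[(i)]
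\item For $L=\frac12m^2v^2+1+m$, we have $E(j/m,m)=\frac12j^2-1-m$. Thus, a single edge cannot carry the entry current $1$.
\item For $L=\frac12v^2+e^{-m}$, the equation $E=0$ gives $|j|=\sqrt2\,me^{-m/2}\le2\sqrt2/e$. Thus, a single edge cannot carry $I>2\sqrt2/e$. On the other hand, if $I<2\sqrt2/e$, Theorem \ref{thm:exist} applies with $J_0=0$ and $R_k=2$ to every network that satisfies Assumption \ref{A2}. Hence, the theorem gives the exact threshold.
\item For $L=\frac12(1+v^2)-2v$, we have $E=\frac12(v^2-1)$ and $\kappa_+=-1$. On a consistently oriented cycle, the inequalities $u_k(0)\le u_k(1)-1$ are incompatible with \eqref{eq:vertex}.
\end{enumerate}
\end{example}

The next example shows that discontinuous densities and set-valued costs cannot be avoided, even for smooth data. Discontinuities of this kind were found on the circle in \cite{GNP}.

\begin{example}
Consider a single edge with $N=1$, entry current $1$, and
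\[
L=\frac{v^2}2+\frac12\Big(\frac{(m-3)^2+1}{2+4x}\Big)^2.
\]
Corollary \ref{cor:cong} applies. The densities in $\mathcal M(1)$ are the solutions of $\Pi(m(x))=2+4x$, where
\[
\Pi(m)=m\big((m-3)^2+1\big)=4+(m-2)^3-2(m-2).
\]
We have $\Pi>2$ on $[1,\infty)$ and $\Pi<6$ on $[0,3]$. A continuous density would therefore satisfy $m(0)<1$ and $m(1)>3$. Then, $m(x_1)=1$ and $m(x_2)=3$ for some $x_1<x_2$. This is impossible because $\Pi(1)=5>3=\Pi(3)$.
Moreover, there are three roots for $\frac14<x<\frac34$, and $\kappa_+=1/m$. Hence, the smallest and the largest roots give different travel costs.
\end{example}

\section{Cost properties and uniqueness}\label{sec:uniq}

We now study when the edge currents are unique. Assumptions \ref{A1} and \ref{A2} remain in force. The transition currents need not be unique, as observed in \cite[Section 5]{ABGR}.

\subsection{Monotonicity of the edge law}

\begin{definition}
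The \emph{law} of an edge is the set $\mathcal D\subset\R^N\times\R^N$ of the pairs $(j,u(0)-u(1))$, where $(u,m,j)$ is an edge solution.
It is \emph{monotone} if $\langle d-d',j-j'\rangle\ge0$ for all $(j,d),(j',d')\in\mathcal D$. It is \emph{strictly monotone} if, in addition, the inequality is strict for $j\ne j'$.
\end{definition}

By \eqref{eq:drop}, the cost of moving against a non-zero current does not enter the law. This is why reversibility is not needed below. Positive, reversible, even, strictly increasing costs, as in \cite[Proposition 5.4]{ABGR}, give a strictly monotone law.

\begin{remark}\label{rem:par}
The \emph{parallel network} consists of two edges from a vertex $A$ to a vertex $B$, with free switching. Each population has one entrance at $A$ and one exit at $B$.
If $(j_1,d)\in\mathcal D_1$, $(j_2,d)\in\mathcal D_2$, and $j_1+j_2=\iota$, then this network has a solution with currents $j_1$ and $j_2$.
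Indeed, take $u^a=d^a$ at the ports of $A$ and $u^a=0$ at the ports of $B$. Set $r^a=-\iota^a$ at the exit, and let $t^a_{hl}=[r^a_h]_+[r^a_l]_-/\sum_i[r^a_i]_+$ at each of the two vertices.
\end{remark}

\begin{theorem}[Uniqueness of the currents]\label{thm:uniq}
\leavevmode
\begin{enumerate}[(a)]
\item If all edge laws are monotone, any two solutions of the MFG have the same currents in each edge whose law is strictly monotone.
\item If the law of an edge is not monotone, there are entry currents and a second edge with a strictly monotone law such that the parallel network has two solutions whose currents differ in both edges.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given a solution, let $d_k=u_k(0)-u_k(1)$, and define $f$ by \eqref{eq:f}. The port values of $u^a$ form a potential for $\hat c^a[d]$ that supports $f^a$. Hence, $f^a$ minimizes $\langle\hat c^a[d],\cdot\rangle$ on $\mathcal A^a$. For two solutions, we add the resulting inequalities and obtain
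\[
\sum_k\langle d_k-d_k',j_k-j_k'\rangle=\sum_a\big\langle\hat c^a[d]-\hat c^a[d'],f^a-f'^a\big\rangle\le0.
\]
Each term on the left is non-negative, so each one vanishes.

(b) We first construct a family of strictly monotone laws. Let $\lambda\in\R$, and let $\gamma:\R_+^N\to(0,\infty)^N$ be continuous, with $\langle\gamma(m)-\gamma(m'),m-m'\rangle>0$ for $m\ne m'$. Set
\begin{equation}\label{eq:test}
L^a(v,m)=\tfrac12\gamma^a(m)(1+v^2)-\lambda v.
\end{equation}
Then, $E^a=\frac12\gamma^a(v^2-1)$ and $\kappa^a_\pm=\gamma^a\mp\lambda$. Hence, the only element of $\mathcal M(j)$ is the constant $m^a=|j^a|$. By \eqref{eq:drop}, the law is
\[
d^a+\lambda=\sigma^a\gamma^a(m),\qquad|\sigma^a|\le1,\qquad\sigma^aj^a=|j^a|.
\]
For two of its points, and omitting $a$, we have
\[
(d-d')(j-j')=\gamma\,(|j|-\sigma j')+\gamma'\,(|j'|-\sigma'j)\ge(\gamma-\gamma')(|j|-|j'|),
\]
where $\gamma=\gamma^a(m)$ and $\gamma'=\gamma^a(m')$. The inequality is strict if $jj'<0$. If the two current vectors differ, then either $m\ne m'$ or some component changes sign. Summing over $a$, we see that the law is strictly monotone.

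Now, let $(j,d)$ and $(j',d')$ belong to the law of the given edge, with $\langle d-d',j-j'\rangle<0$. Choose $\iota$ so large that $\iota$, $\mu=\iota-j$, and $\mu'=\iota-j'$ have positive components.
Because $\langle d'-d,\mu'-\mu\rangle>0$, there is $\varepsilon>0$ such that $z=d'-d-\varepsilon(\mu'-\mu)$ satisfies $\langle z,\mu'-\mu\rangle>0$.
Let $\theta:\R\to\R$ be smooth, bounded, and increasing, with $\theta(0)=0$ and $\theta(\langle z,\mu'-\mu\rangle)=1$. Define
\[
\gamma(m)=\lambda(1,\dots,1)+d+\varepsilon(m-\mu)+\theta(\langle z,m-\mu\rangle)\,z.
\]
This map is strictly monotone, and it is positive on $\R_+^N$ for large $\lambda$. The law of \eqref{eq:test} then contains $(\mu,d)$ and $(\mu',d')$. By Remark \ref{rem:par}, there are solutions with currents $(j,\mu)$ and $(j',\mu')$.
\end{proof}

\subsection{A criterion for one population}

From now on, $N=1$.
We say that $L$ is \emph{crowd-averse} if it is strictly increasing in $m$ for $v\ne0$ and strictly convex in $v$ for $m>0$.
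A density $m>0$ \emph{carries} the current $j$ at $x$ if $E(x,j/m,m)=0$.

\begin{definition}
The \emph{free-flow condition} holds if $|j'|\le|j|$ whenever densities $m'<m$ carry, at the same point, currents $j'$ and $j$ with $jj'>0$.
\end{definition}

\emph{Lions' condition} \cite{Lions} requires $H$ to be differentiable in $p$ and the map $(m,p)\mapsto(-H,mD_pH)$ to be monotone on $(0,\infty)\times\R$ for each $x$. For $C^2$ Hamiltonians, this is the matrix inequality in \cite[Section 7.2]{ABGR}.
Suppose that $(m,q,j)$ and $(m',q',j')$, with $q=-u_x$, satisfy \eqref{eq:MFG} at the same point and that $m,m'>0$. Since $H$ vanishes at both, Lions' condition gives
\begin{equation}\label{eq:LL}
(q-q')(j-j')\ge0.
\end{equation}

\begin{theorem}\label{thm:ff}
Let $N=1$, and let $L$ be crowd-averse.
\begin{enumerate}[(a)]
\item The free-flow condition implies that the edge law is strictly monotone. Hence, the currents are unique in every network made of such edges.
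\item Lions' condition implies the free-flow condition.
\item Suppose that $L$ does not depend on $x$ and satisfies Assumption \ref{A3}(i). If the free-flow condition fails, then, for some entry current, two parallel copies of the edge admit two solutions with different currents.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(m,q,j)$ and $(m',q',j')$ satisfy \eqref{eq:MFG} at the same point $x$, which we omit. If $m'<m$ and $v=j/m\ne0$, Lemma \ref{lem:point} gives $q'v\le L(v,m')<L(v,m)=qv$. Thus,
\begin{equation}\label{eq:order}
m'<m,\quad j\ne0\quad\Longrightarrow\quad(q-q')\,j>0.
\end{equation}

(a) It suffices to show that $(q-q')(j-j')>0$ when $j\ne j'$ and then integrate in $x$.
If $m=m'$, then $m>0$, and the claim follows from the strict convexity of $L$.
Otherwise, we may assume that $m'<m$.
Suppose that $j=0$. Then, $L(0,m)=0$. Since $L(0,\cdot)$ is non-decreasing by continuity, $L(0,m')\le0$. However, $j'\ne0$, so strict convexity gives $L(0,m')>-E(j'/m',m')=0$. This contradiction shows that $j\ne0$.
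By the free-flow condition, $j-j'$ has the sign of $j$, and \eqref{eq:order} proves the claim. The uniqueness follows from Theorem \ref{thm:uniq}(a).

(b) If $0<m'<m$, $jj'>0$, and $|j|<|j'|$, then \eqref{eq:order} gives $(q-q')(j-j')<0$. This contradicts \eqref{eq:LL}.

(c) After reversing the edge if necessary, there are densities $m'<m$ that carry currents $j'>j>0$. Let $q'$ and $q$ be the corresponding values of $D_vL$.
By strict convexity, $E(\cdot,m')$ is strictly increasing on $(0,\infty)$, so $E(j/m',m')<0$.
By Assumption \ref{A3}(i) and continuity, some $m''\in(0,m')$ also carries $j$. Let $q''=D_vL(j/m'',m'')$.
Two applications of \eqref{eq:order} give $q''<q'<q$. Choose $s\in(0,1)$ with $sq''+(1-s)q=q'$.

The density that equals $m''$ on $(0,s)$ and $m$ on $(s,1)$ shows that $(j,q')\in\mathcal D$. The constant density $m'$ shows that $(j',q')\in\mathcal D$. By Remark \ref{rem:par} with $\iota=j+j'$, both $(j,j')$ and $(j',j)$ are the currents of solutions.
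\end{proof}

\begin{example}
Let $\alpha\ge0$, $\beta>0$, $b\in\R$, and
\[
H=\frac{|p+b|^2}{2m^\alpha}-m^\beta,\qquad L=\tfrac12m^\alpha v^2+bv+m^\beta.
\]
The density $m$ carries the currents $\pm\sqrt2\,m^{1+(\beta-\alpha)/2}$. Hence, the free-flow condition holds if and only if $\alpha\le2+\beta$.
On the other hand, Lions' condition requires the non-negativity of
\[
-4D_mH\,D^2_{pp}H-m(D^2_{pm}H)^2=\alpha(2-\alpha)\frac{|p+b|^2}{m^{2\alpha+1}}+4\beta m^{\beta-\alpha-1},
\]
so it fails for $\alpha>2$. Furthermore, $c_+-c_-=2b$, so the costs are not reversible if $b\ne0$.
\end{example}

\section{Calibration by monotone MFGs}\label{sec:cal}

The travel-time calibration problem of \cite[Section 8]{ABGR} asks for a Lagrangian for which both the cost and the crossing time equal a given function of the current.
There, the ansatz $m^\alpha\mathcal L(v)+g(m)$ can lead to a non-monotone coupling even for the travel time $1+j$.
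We show that this is due to the ansatz.
We use a direction-dependent version of the Lagrangian of Hughes' model \cite{Hughes}, whose MFG formulation and relation to Lions' condition are discussed in \cite{GM}.

Let $T_\pm:\R_+\to(0,\infty)$ be continuous. A Lagrangian \emph{realizes} $T_\pm$ if, for every $j>0$ and both signs, $\mathcal M(\pm j)$ has exactly one element $m$, and both the cost $c_\pm[m]$ and the crossing time $\int_0^1m/j$ equal $T_\pm(j)$.

\begin{theorem}
The pair $T_\pm$ is realized by a Lagrangian that satisfies Assumption \ref{A1} and Lions' condition if and only if $T_+$ and $T_-$ are non-decreasing.
\end{theorem}

\begin{proof}
Necessity follows by integrating \eqref{eq:LL}.
Conversely, if $T_\pm$ is non-decreasing, then $j\mapsto jT_\pm(j)$ is a homeomorphism of $\R_+$. Define $\tau_\pm$ by $\tau_\pm(jT_\pm(j))=T_\pm(j)$, and set
\[
L=\frac{1+\tau_+(m)^2[v]_+^2+\tau_-(m)^2[v]_-^2}{2},\qquad
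H=\frac{[p]_-^2}{2\tau_+(m)^2}+\frac{[p]_+^2}{2\tau_-(m)^2}-\frac12.
\]
For $j>0$, the equation $E(\pm j/m,m)=0$ reads $m=j\tau_\pm(m)$; that is, $m=jT_\pm(j)$. Hence, the crossing time $m/j$ and the cost $\kappa_\pm=\tau_\pm(m)$ both equal $T_\pm(j)$.

It remains to verify Lions' condition. Given $(m,p)$, let $\tau=\tau_+(m)$ if $p\le0$ and $\tau=\tau_-(m)$ otherwise. Set $y=|p|/\tau$ and $Q=m/\tau$. Then, $H=(y^2-1)/2$ and $mD_pH=\sgn(p)\,Qy$. Using primes for a second point, we obtain
\begin{align*}
\Delta&:=-(H-H')(m-m')+(mD_pH-m'D_pH')(p-p')\\
&\phantom{:}=\tfrac12(m+m')(y^2+y'^2)-\sgn(pp')\,yy'\,(Q\tau'+Q'\tau).
\end{align*}
If $pp'\le0$, then $\Delta\ge0$. If $pp'>0$, we use $m+m'=Q\tau+Q'\tau'$ to write
\[
\Delta=\tfrac12(m+m')(y-y')^2+yy'\,(Q-Q')(\tau-\tau').
\]
In this case, $\tau=T_\pm(Q)$ and $\tau'=T_\pm(Q')$ with the same sign. Therefore, $\Delta\ge0$.
\end{proof}

\begin{example}
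The travel time $T_\pm(j)=1+j$ is realized by the monotone Hamiltonian
\[
H(p,m)=\frac{2p^2}{(1+\sqrt{1+4m}\,)^2}-\frac12.
\]
\end{example}

\end{document}
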